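# Linear Time-Invariant Stabilization at Every Event Threshold of a Noise-Free, Nearly Calibrated Neuromorphic Vision Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pixel of a neuromorphic vision sensor reports only that its log-luminosity has moved by a threshold $h$. Singh, Yong and Frazzoli feed the held event signal to a linear time-invariant (LTI) controller and certify the loop by a sector bound. For a plant with a pole and a zero in the open right half-plane, this caps $h$ at a finite value, which can be arbitrarily small. We show that the cap is not a limitation of LTI control.

Consider an unstable, stabilizable and detectable plant, and let $\gamma$ be the infimal $H_\infty$ norm of its complementary sensitivity. Suppose the pixel is noise-free, the sign of its reference is always known, and the initial reference lies in $[m,M]$. If $(M/m-1)(\gamma-1)<1+e^{-h}$, a finite-dimensional LTI controller tuned to $h$ drives every solution exponentially to a ball whose radius is proportional to the set-point luminosity. In particular, every threshold is admissible when $(M/m-1)(\gamma-1)\le1$. For plants of relative degree one without imaginary-axis poles, and $M/m$ close enough to one, we also obtain an explicit set-point error that does not involve $\gamma$. The controller contains a fast unstable resonator, which the hysteresis of the pixel keeps bounded.

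## I. Introduction

Each pixel of a Dynamic Vision Sensor (DVS) stores a reference luminosity. It fires an event, and resets the reference, when the observed luminosity differs from it by a factor $e^{\pm h}$. Counting events therefore gives a staircase approximation of the luminosity, up to an unknown calibration factor. The simplest way to close a loop is to pass this staircase through an LTI filter. This paper asks how coarse the staircase can be.

*Literature Review.* This architecture was introduced for quadratic stabilization in [2]. It was extended in [1] to set-points, several pixels, and an initial reference known only to lie in $[m,M]$. See [3] for noisy sensors and [4] for a journal treatment. With $\rho=e^{-h}$, the small-gain argument of [1] can succeed only if
$$\gamma\,\frac{M-m\rho^2}{M+m\rho^2}<1 \tag{1}$$
(see Remark 1). Even for $m=M$, this requires $\tanh h<1/\gamma$. The method comes from quantized control, where sector bounds are exact for quadratic stabilization with memoryless logarithmic quantizers [5], [6]. We know of no earlier result that removes the cap on $h$ for general plants with an LTI controller.

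Other architectures behave differently. Kofman and Braslavsky [7] reconstruct the state from exact level-crossing times, an operation that is not LTI. Mordad et al. [8] locally stabilize a periodic motion of a vehicle carrying an event camera, using periodic forcing and nonlinear feedback. Petri et al. [9] emulate a linear controller by spiking neurons, and gain accuracy by tuning the firing thresholds.

We borrow two classical ideas. Dither narrows the effective sector of a nonlinearity [10], and a loop can supply its own dither by oscillating, as in the describing-function designs of [11, Ch. 6]. Here the oscillation must start from every initial state, must never stall, and must shrink with the state.

*Contributions.* For a noise-free pixel whose reference has known sign, Theorem 1 replaces (1) by
$$\gamma\,\frac{M-m}{M+m\rho}<1. \tag{2}$$
This condition is weaker for every $h>0$, and its left side vanishes for a calibrated pixel. Theorem 2 gives an explicit set-point error for plants of relative degree one without imaginary-axis poles, when $M/m$ is sufficiently close to one. Our controllers depend on $h$ and use high bandwidth. We do not claim that (2) is necessary.

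*Outline.* Section II states the model and the problem. Section III constructs the controller and proves the theorems. Section IV works out an example, and Section V lists open questions.

## II. Problem Formulation

*LTI System.* After a stabilizable set-point is shifted to the origin as in [1], the plant and the luminosity at one pixel are
$$\dot x=Ax+Bu,\qquad y=c'x+D. \tag{3}$$
The known constant $D$ is the luminosity at the set-point. The input may be a vector. We use one pixel and ignore any others. Throughout, $(A,B,c')$ is stabilizable and detectable, and $A$ is not Hurwitz.

Let $P(s)=c'(sI-A)^{-1}B$. For a proper rational $K$ such that $u=Kc'x$ is internally stabilizing, put
$$T_K=\frac{PK}{1-PK},\qquad \gamma=\inf_K\|T_K\|_\infty .$$
Since $T_K=-1$ at each unstable eigenvalue of $A$, we have $\gamma\ge1$ and $P\ne0$.

*DVS Model.* Let $q$ be the reference of the pixel. A logarithmic sensor is singular at $y=0$, and [1] proposes a small auxiliary band there. We allow a band of any half-width $\beta\ge0$.

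A pair $(y,q)$, with $y$ continuous and $q$ measurable, is *$\beta$-admissible* if the following hold.

- On the set $\{t:|y(t)|>\beta\}$, the signal $q$ is right-continuous and piecewise constant with locally finitely many jumps, and $\rho\le y/q\le1/\rho$. At each jump, called an *event*, $q(t)=y(t)\in\{\rho q(t^-),\,q(t^-)/\rho\}$.
- Elsewhere, $|q|\le\beta/\rho$.

The case $\beta=0$ is the ideal DVS. For $\beta>0$, the definition includes the sensor with levels $0,\pm\beta,\pm\beta/\rho,\dots$ that fires on reaching a neighboring level.

A *stay* is a maximal interval on which $q$ equals a nonzero constant $\ell$, its *level*. We write $\ell^-<\ell^+$ for the two numbers $\rho\ell$ and $\ell/\rho$.

Suppose $q(0)\in[m,M]$ with $m>0$, and let $R=M/m$. Start an estimate at $\hat q(0)=m$, and multiply it by $\rho^{\pm1}$ at each event according to the polarity. As in [1, Lemma 2], this gives the following property, which we assume throughout.

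**(A1)** The controller has a signal $\hat q$ that is a constant multiple of $q$. The factor is an unknown number in $[1/R,1]$.

While the luminosity stays above the band, (A1) is automatic. If the linear model (3) takes $y$ through zero, (A1) says that the estimate continues to follow $q$, including its sign.

*Combined System.* The controller has the form used in [1]:
$$z=k_0\hat q,\qquad u=K(s)(z-D). \tag{4}$$
Here $k_0>0$, and $K$ is a finite-dimensional LTI system with state $x_c$. A *solution* is a trajectory of (3) and (4) for which $(y,q)$ is $\beta$-admissible. The sensor with levels described above produces solutions on $[0,\infty)$, because $y$ must travel a fixed distance between events. Letting $\beta\to0$ and using Lemma 5 in the Appendix gives solutions for $\beta=0$.

**Problem 1.** Given $h$ and $R$:

1. Find $k_0$, $K$ and $C_0,\alpha_0>0$ such that, for all $D\in\mathbb R$ and $\beta\ge0$, every solution satisfies
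$$\|(x,x_c)(t)\|\le C_0e^{-\alpha_0t}\|(x,x_c)(0)\|+C_0(|D|+\beta). \tag{5}$$
2. For $D\ne0$, give an explicit bound on the eventual error $\|x(t)\|$.

For $D=\beta=0$, (5) is global exponential stability.

**Remark 1.** The stability proof in [1] applies the small-gain theorem to relative errors of size $\delta_z=(M-m\rho^2)/(M+m\rho^2)$, maximized over the pixels. This covers a common complex error of modulus at most $\delta_z$ in all pixels. A loop that tolerates all such errors has $\delta_z\|T_K\|_\infty<1$, where $K$ is the sum of the pixel controllers. Hence (1) is necessary for that proof, whatever the tolerance and the number of pixels.

## III. Controller Design

Put
$$k=\cosh h,\qquad \theta=\frac{1+\rho}{2}.$$
During a stay, $y$ lies in $[\ell^-,\ell^+]$. The midpoint of this interval is $k\ell$, which is linear in $\ell$.

We make $y$ oscillate, with slowly growing amplitude, about a point near this midpoint. The oscillation reaches the nearer edge first, so a small offset decides the direction of the next event. The mean of $y$ is then close to the mean of $kq$, however wide the interval is.

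Fix $0<\kappa_1\le\kappa_2<1$ with $\kappa_2/\kappa_1\ge R$, and take $k_0=\kappa_2k$. By (A1),
$$z=\kappa kq\quad\text{for an unknown constant }\kappa\in[\kappa_1,\kappa_2].$$
In Sections III-A and III-B, the positive constants $C$ and those in $O(\cdot)$ depend only on $h,\kappa_1,\kappa_2$. The parameter $\lambda>0$ is sufficiently small.

### A. Design of the resonator

Let
$$H(s)=\frac{1+\lambda s}{s^2-2\lambda s+1}\cdot\frac{s}{s+\lambda^3}.$$
We first study the *fast loop* $y=r+Hz$, in which $r$ is constant and $(y,q)$ is $0$-admissible. Its equations are
$$\dot y=p+\lambda(z-w),\qquad \dot p=2\lambda\dot y-(y-r-z+w),\qquad \dot w=\lambda^3(z-w). \tag{6}$$
Thus $w$ is a running average of $z$. Multiplying all signals and $r$ by a nonzero real number preserves solutions. Define
$$\sigma=(1-\kappa)k,\qquad v=\frac{r-w}{\sigma}.$$

During a stay, $z-w$ is a multiple of $e^{-\lambda^3t}$. Solving (6) gives $y=g+\zeta$, where
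$$g=r+\frac{1-\lambda^4}{1+2\lambda^4+\lambda^6}(z-w),\qquad \zeta=a\cos(\nu t+\varphi),\qquad \dot a=\lambda a, \tag{7}$$
and $\nu=\sqrt{1-\lambda^2}$. We call $g$ the *center* and $a\ge0$ the *amplitude*. They satisfy
$$a^2=\zeta^2+(\dot\zeta-\lambda\zeta)^2/\nu^2,\qquad \zeta=y-g. \tag{8}$$

The factor $1+\lambda s$ in $H$ prevents the oscillation from stalling.

**Lemma 1.** In the fast loop, a stay that begins with an event has length at most $\lambda^{-2}$.

*Proof.* Let the stay have level $\ell$ and begin at $t=0$. Just before the event, $\dot y$ is zero or has the sign of the jump of $q$, since $y$ reaches the edge from inside. At the event, $\dot y$ jumps by $\lambda\kappa k$ times the jump of $q$. Hence
$$|\dot y(0^+)|\ge\lambda\kappa k(1-\rho)|\ell|. \tag{9}$$

Suppose the stay contains $[0,L]$, where $L=\lambda^{-2}$. The function $\zeta$ has a zero in $[0,4]$ and one in $[L-4,L]$. At both, $|g|=|y|\le|\ell|/\rho$. On $[0,L]$, the derivative $\dot g$ keeps its sign and varies by a factor of at most $e^\lambda$. Therefore $|\dot g|\le C\lambda^2|\ell|$ and $|g|\le C|\ell|$ on $[0,L]$.

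It follows that $|\zeta|\le C|\ell|$ on $[0,L]$, so $a(0)\le Ce^{-1/\lambda}|\ell|$. Then $|\dot y(0^+)|\le C\lambda^2|\ell|$, contradicting (9). ∎

Call a solution of the fast loop *active* if it is defined and bounded on $(-\infty,0]$ and no stay is unbounded to the left. Every stay of an active solution begins with an event. The *size* of the solution is $N=\sup(|r|+|y|+|p|+|w|)$.

**Lemma 2.** Consider a stay at level $\ell$ of an active solution with $N=1$. During the stay, $v$ varies by $O(\lambda)$ and
$$g=k\ell+\sigma(v-\ell)+O(\lambda). \tag{10}$$
If the stay has length at least $7$ and ends with a jump to $\ell^+$, then at its end
$$g+a\le\ell^++C\lambda,\qquad p=O(\sqrt\lambda),\qquad v\ge\ell-C\lambda. \tag{11}$$

*Proof.* We have $\dot v=O(\lambda^3)$, so the first claim follows from Lemma 1. Equation (10) follows from (7) and $r+z-w=k\ell+\sigma(v-\ell)$.

By (8), $a=O(1)$. In the last $7$ time units of the stay, the cosine in (7) takes both values $\pm1$, while $a$ and $g$ change by $O(\lambda)$. So at the end,
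$$g+a\le\ell^++C\lambda,\qquad g-a\ge\ell^--C\lambda.$$
Also $\zeta=\ell^+-g\le a$ there. Thus $0\le a-\zeta\le C\lambda$, and (8) gives $\dot\zeta=O(\sqrt\lambda)$. Hence $p=O(\sqrt\lambda)$.

Finally, $2g=(g+a)+(g-a)\ge\ell^++\ell^--C\lambda=2k\ell-C\lambda$. With (10), this gives $v\ge\ell-C\lambda$. ∎

### B. Error quantification

We first show that $q$ stays within about one level of $v$. Define
$$W(y,v)=y^2-2kyv+v^2=(v-\rho y)(v-y/\rho)=(y-kv)^2-v^2\sinh^2h.$$

**Lemma 3.** An active solution with $N=1$ satisfies $W(q(t),v(t))\le C\lambda$ for all $t\le0$. Moreover, for every bounded interval $I\subset(-\infty,0]$,
$$\sum_{\text{events }t\in I}q(t)^2\le C(1+\lambda|I|). \tag{12}$$

*Proof.* **Energy balance.** Let
$$\Phi=(y-kq)^2-(k-1)^2q^2,\qquad E=p^2+(1-\kappa)W(y,v)+\kappa\Phi.$$
At an event that ends a stay at level $\ell$, the function $\Phi$ drops from $2(k-1)\ell^2$ to $0$. Hence
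$$\Phi(t_2)-\Phi(t_1)=\int_{t_1}^{t_2}2(y-kq)\dot y\,dt-2(k-1)\sum_{\text{events }t\in(t_1,t_2]}q(t^-)^2 .$$
This remains true if $y$ has zeros. Indeed, it holds on each component of $\{y\neq0\}$, and it extends to the endpoints because $|\Phi|\le Cy^2$. The integrand is bounded and vanishes where $y=0$, so we may sum over the components.

Put $f=y-r-z+w=(1-\kappa)(y-kv)+\kappa(y-kq)$. By (6), the absolutely continuous part of $E$ has derivative
$$2p(2\lambda\dot y-f)+2f\dot y+O(\lambda^3)=4\lambda p\dot y+2\lambda f(z-w)+O(\lambda^3)=O(\lambda).$$
Consequently,
$$E(t_2)-E(t_1)\le C\lambda(t_2-t_1)-\frac1C\sum_{\text{events }t\in(t_1,t_2]}q(t)^2. \tag{13}$$
Since $E$ is bounded, (12) follows.

**Consecutive events.** Let $t_1<t_2$ be the events that begin and end a stay at level $\ell$. We claim that
$$E(t_2)\le\max\{E(t_1)-q(t_2)^2/C,\ 0\}+C\lambda. \tag{14}$$
If $t_2-t_1<7$, this follows from (13).

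Otherwise, assume by symmetry that the jump is to $\ell^+$, and write $v=v(t_2)$. Lemma 2 gives $v\ge\ell-C\lambda$ and
$$E(t_2)\le(1-\kappa)W(\ell^+,v)+C\lambda,\qquad E(t_1)\ge(1-\kappa)W(\ell,v)-C\lambda.$$
The roots of $W(\ell^+,\cdot)$ are $\ell$ and $(\ell^+)^+$. So if $v\le\ell^+$, then $W(\ell^+,v)\le C\lambda$. If $v>\ell^+$, we use that $W(\ell^+,v)-W(\ell,v)$ decreases in $v$:
$$W(\ell^+,v)-W(\ell,v)\le W(\ell^+,\ell^+)-W(\ell,\ell^+)=-2(k-1)(\ell^+)^2.$$
Both cases give (14).

**The largest energy.** Suppose there is an event, and let $E^*$ be the supremum of $E$ over all events. Choose an event $t_*$ with $E(t_*)\ge E^*-\lambda$. By (13), every event in $[t_*-1,t_*]$ has $E\ge E^*-C\lambda$. By (14), either $E^*\le C\lambda$, or all these events have $q^2\le C\lambda$.

In the second case, $q$ and $y$ are $O(\sqrt\lambda)$ throughout $[t_*-1,t_*]$, since every stay meeting $[t_*-1,t_*)$ ends at one of these events. On that interval, (6) reads $\dot y=p+O(\lambda)$ and $\dot p=\sigma v+O(\sqrt\lambda)$. Therefore
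$$-p(t_*)\,t+\tfrac12\sigma v(t_*)\,t^2=O(\sqrt\lambda)\qquad(0\le t\le1).$$
So $p(t_*)$ and $v(t_*)$ are $O(\sqrt\lambda)$, and again $E^*\le C\lambda$.

**Conclusion.** Thus $W(q,v)\le C\lambda$ at every event. By Lemma 2 the bound holds throughout every stay, and by continuity it holds at zeros of $y$ that are limits of such times. Near any remaining time, $y\equiv q\equiv0$. There (6) gives $p=\lambda w$ and $\sigma v=\dot p=-\lambda^4w$, so $W(q,v)=v^2\le C\lambda$. ∎

Now define the increasing function
$$\mu^*(\kappa)=\frac{\kappa\theta}{1-\kappa+\kappa\theta}.$$
Since $\theta>1/2$, it tends to $1$ as $\kappa\to1$, uniformly in $h$. The next result says that the averaged sensor lies in a correspondingly narrow sector.

**Proposition 1.** Let $0<\mu<\mu^*(\kappa_1)$. For sufficiently small $\lambda$, every active solution satisfies $N\le C|r|$ and, for all $t\le0$,
$$w(t)\in[\mu,1]\,r,\qquad y(t)\in[\rho^3/k,\ \rho^{-3}/k]\,r. \tag{15}$$

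*Proof.* **Step 1: pointwise bounds.** The case $N=0$ is trivial, so normalize $N=1$. By Lemma 3,
$$q=\pi(t)v+O(\sqrt\lambda)\quad\text{with measurable }\pi(t)\in[\rho,1/\rho]. \tag{16}$$
The last equation of (6) becomes
$$\sigma\dot v=\lambda^3\big[r-(1-\kappa+\kappa\pi)\,kv+O(\sqrt\lambda)\big].$$
As $v$ is bounded on $(-\infty,0]$, variation of constants expresses $kv(t)$ as a weighted average of past values of $(r+O(\sqrt\lambda))/(1-\kappa+\kappa\pi)$. So $kv$ is within $C\sqrt\lambda$ of $Jr$, where
$$J=\Big[\frac1{1-\kappa+\kappa/\rho},\ \frac1{1-\kappa+\kappa\rho}\Big].$$

It follows that $v,w,q,y$ are all $O(|r|+\sqrt\lambda)$. By (6), the same bound holds for the derivative of $p-2\lambda y$ and for its mean over any unit interval. It therefore holds for $p$. Thus $1\le C(|r|+\sqrt\lambda)$, which proves $N\le C|r|$.

Now rescale so that $r=1$. The earlier estimates persist with new constants. The interval $J$ lies in a fixed compact subset of $(\rho,1/\rho)$, so (16) gives $kq\in[\rho^2,\rho^{-2}]$ for small $\lambda$. This proves the bound on $y$. Also $v\ge1/C$, so $w=1-\sigma v<1$. It remains to prove $w\ge\mu$.

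**Step 2: pairing the stays.** The time axis is now partitioned into stays. Call a completed stay at level $\ell$ *low* if $\ell<\theta v$ at its end.

By (16), the level after a low stay cannot be $\rho\ell<\rho\theta v$. It is therefore $\ell'=\ell/\rho$, and (16) gives $\ell'\ge v-C\sqrt\lambda$. In particular, the next stay is not low. Suppose it is also completed, and let $\tau,\tau'$ be the two lengths. We claim that
$$\tau'\ge\tau-C\lambda^{-1/2}. \tag{17}$$
We may assume $\tau\ge7$. With $v$ evaluated at the event between the two stays, put
$$\Delta=\sigma(v/\ell-1),\qquad \Delta'=\sigma(1-v/\ell'),\qquad \Omega=\frac{\sinh h-\Delta}{k-1+\Delta}.$$
The inequality $\ell<\theta v$ is equivalent to $\Delta'<\Delta$, and it implies $\Delta\ge1/C$. Since $\Delta'\ge-C\sqrt\lambda$, we get $|\Delta'|\le\Delta$.

By (10), the first stay has center $(k+\Delta)\ell+O(\lambda)$. It starts at $y=\ell$, so its initial amplitude is at least $(k-1+\Delta)\ell-C\lambda$. By (11), its final amplitude is at most $(\sinh h-\Delta)\ell+C\lambda$. Hence
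$$1\le e^{\lambda\tau}\le\Omega+C\lambda.$$

The second stay has center $(k-\Delta')\ell'+O(\lambda)$. It starts at $y=\ell'$, with $p=O(\sqrt\lambda)$ by (11). By (8), its initial amplitude is at most $(k-1+\Delta)\ell'+C\sqrt\lambda$. It ends at $y=(k\pm\sinh h)\ell'$, so its final amplitude is at least $(\sinh h-\Delta)\ell'-C\lambda$. Hence
$$e^{\lambda\tau'}\ge\Omega-C\sqrt\lambda\ge e^{\lambda\tau}(1-C\sqrt\lambda),$$
which proves (17).

**Step 3: averaging.** We have $\ell+\ell'=2\theta\ell'$ and $\ell'\ge\theta v$. By (17), the integral of $q-\theta v$ over such a pair of stays is at least
$$2\theta\tau(\ell'-v)-C\lambda^{-1/2}-C\lambda(\tau+\tau')\ \ge\ -C\sqrt\lambda\,(\tau+\tau')-C\lambda^{-1/2}.$$
On a completed stay that is not low, $q-\theta v\ge-C\lambda$.

By (12), an interval $I$ contains at most $C(1+\lambda|I|)$ pairs. By Lemma 1, the incomplete stays and pairs at its ends have total length at most $C\lambda^{-2}$. Summing gives
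$$\int_I(q-\theta v)\,dt\ge-C\sqrt\lambda\,|I|-C\lambda^{-2}.$$

Put $\alpha=\lambda^3\big(1+\kappa\theta/(1-\kappa)\big)$. Using $v=(1-w)/\sigma$, the equation for $w$ becomes
$$\dot w=-\alpha\big(w-\mu^*(\kappa)\big)+\lambda^3\kappa k\,(q-\theta v).$$
Variation of constants and an integration by parts yield
$$w(t)-\mu^*(\kappa)=\lambda^3\kappa k\int_0^\infty\alpha e^{-\alpha s}\Big(\int_{t-s}^t(q-\theta v)\Big)ds\ \ge\ -C\sqrt\lambda .$$
So $w\ge\mu$ for small $\lambda$. ∎

### C. Design of $K$

The controller is the sum of an $H_\infty$ controller for the sector $[\mu,1]$ and a fast copy of $H$.

Put $\mu_0=(1+\mu)/2$ and $\delta=(1-\mu)/(1+\mu)$. Call $K_0$ *$\mu$-compatible* if $\mu_0K_0$ is stabilizing and $T=T_{\mu_0K_0}$ satisfies
$$\delta\|T\|_\infty<1,\qquad T(0)\in\{0,-1\}.$$
The second condition will exclude nonzero equilibria at which the pixel is silent.

**Lemma 4.** If $\delta\gamma<1$, a $\mu$-compatible controller exists.

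*Proof.* Take a stabilizing $K$ with $\delta\|T_K\|_\infty<1$, and write $T=T_K$ and $S=1+T$. If $S(0)=0$, take $K_0=K/\mu_0$. Otherwise, for $\eta>0$, put
$$Q=-\frac{\eta}{(s+\eta)S(0)},\qquad \tilde K=K\,\frac{1+SQ}{1+TQ}.$$
Replacing $K$ by $\tilde K$ multiplies the closed-loop maps $S$ and $SP$ by $1+TQ$. It multiplies $KS$ and $KSP$ by $1+SQ$. So $\tilde K$ is stabilizing. Moreover,
$$T_{\tilde K}=T(1+SQ)=T\,\frac{s}{s+\eta}\Big(1-\eta\,\frac{S(s)-S(0)}{s\,S(0)}\Big).$$
This vanishes at $0$ and has norm at most $\|T\|_\infty(1+O(\eta))$. Take $K_0=\tilde K/\mu_0$ with $\eta$ small. ∎

Let $d\ge1$ be the least integer with $c'A^{d-1}B\ne0$. Choose $u_0$ so that $b=Bu_0$ satisfies $c'A^{d-1}b=1$. For large $\omega$, our controller is
$$\boxed{\,K(s)=K_0(s)+u_0\,\frac{s^d}{(1+s/\omega^2)^d}\,H(s/\omega).\,} \tag{18}$$
The second term has $d+3$ states $\xi_0,\dots,\xi_d,\ p,\ w-D$. Its output is $u_0\xi_d^{(d)}$, and its equations are
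$$\begin{aligned}\dot\xi_0&=\omega[p+\lambda(z-w)],&\dot p&=2\lambda\dot\xi_0+\omega(z-w-\xi_0),\\ \dot w&=\omega\lambda^3(z-w),&\dot\xi_i&=\omega^2(\xi_{i-1}-\xi_i)\quad(1\le i\le d).\end{aligned} \tag{19}$$

Define $\tilde x=x-\sum_{j=0}^{d-1}A^jb\,\xi_d^{(d-1-j)}$. Then
$$\dot{\tilde x}=A\tilde x+BK_0(z-D)+A^db\,\xi_d,\qquad c'x=c'\tilde x+\xi_d.$$
Let $\chi$ consist of $\tilde x$ and the state of $K_0$. For matrices that do not depend on $\omega$,
$$\dot\chi=\mathcal A\chi+\mathcal B(z-D)+\mathcal E\xi_d,\qquad r=D+\mathcal C\chi,\qquad y=r+\xi_d, \tag{20}$$
and $\mathcal C(sI-\mathcal A)^{-1}\mathcal B=PK_0$. Write $X=(\chi,\xi_0,\dots,\xi_d,p,w)$. Up to the shift of $w$ by $D$, this is an invertible linear function of $(x,x_c)$.

**Proposition 2.** Fix $\mu,\lambda$ as in Proposition 1, and a $\mu$-compatible $K_0$. Let $X_n$ be uniformly bounded solutions on $[-L_n-1,0]$, with parameters
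$$\omega_n\to\infty,\quad L_n\to\infty,\quad\beta_n\to0,\quad D_n\to D,\quad\kappa_n\in[\kappa_1,\kappa_2].$$
Consider the following condition.

**(N)** There is no fixed $L$ and subsequence along which $q_n$ is constant on $[-L_n,-L]$, with values bounded away from zero.

(a) Under (N), a subsequence of $\chi_n$ converges locally uniformly to a bounded solution on $(-\infty,0]$ of
$$\dot\chi=\mathcal A\chi+\mathcal B(\bar w-D),\qquad r=D+\mathcal C\chi,\qquad \bar w(t)\in[\mu,1]\,r(t)\ \text{ a.e.} \tag{21}$$
Along this subsequence, all limit points of $y_n(0)$ lie in $[\rho^3/k,\rho^{-3}/k]\,r(0)$.

(b) If $D=0$, then (N) holds, and $X_n(0)\to0$ along a subsequence.

*Proof.* **Step 1: the slow limit.** This step does not use (N). Since $\dot\xi_{0,n}=O(\omega_n)$, the last equation of (19) gives $\xi_{i,n}-\xi_{0,n}\to0$ uniformly on $[-L_n-\frac12,0]$. Also,
$$z_n-w_n=\frac{\dot w_n}{\omega_n\lambda^3},\qquad \xi_{0,n}-(z_n-w_n)=\frac{2\lambda\dot\xi_{0,n}-\dot p_n}{\omega_n}.$$
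Both expressions are bounded, and both are derivatives of functions that tend uniformly to zero. So they tend to zero weakly on bounded intervals, and so does $\xi_{d,n}$.

The $\chi_n$ are uniformly Lipschitz. Along a subsequence, therefore, $\kappa_n\to\kappa$ and $\chi_n\to\chi$ locally uniformly, and $z_n$ and $w_n$ have a common weak limit $\bar w$. The two equations in (21) hold, and $y_n\to r$ weakly.

**Step 2: fast limits.** Given $t_n\in[-L_n,0]$, consider the signals at times $t_n+\tau/\omega_n$ as functions of $\tau$. The rescaled $\xi_{0,n},p_n,w_n$ are uniformly Lipschitz. The rescaled $r_n$ has derivative $O(1/\omega_n)$, and $y_n-r_n-\xi_{0,n}\to0$. By Lemma 5, a subsequence converges to a bounded solution of the fast loop (6). We call it a *fast limit*.

Fix $\eta>0$. For large $n$, every stay that begins in $[-L_n,0]$ at a level of modulus at least $\eta$ is shorter than $2\lambda^{-2}/\omega_n$. Otherwise, a fast limit at the starting times would have an event at $\tau=0$ followed by a stay of length at least $2\lambda^{-2}$. This contradicts Lemma 1.

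**Step 3: proof of (a).** Fix $t\le0$, and suppose a fast limit at $t_n=t$ is not active. Then, along a subsequence, $q_n$ has a stay that meets $[t-1,t]$, is longer than $2\lambda^{-2}/\omega_n$, and has level bounded away from zero. By Step 2, this stay begins before $-L_n$. That contradicts (N).

So every fast limit at $t$ is active, and its constant is $r(t)$. Apply Proposition 1 at $\tau=0$. The distance from $w_n(t)$ to the interval $[\mu,1]\,r(t)$ tends to zero for every $t$. By dominated convergence, the weak limit $\bar w(t)$ lies in that interval almost everywhere.

Taking $t=0$ gives the claim about $y_n(0)$. It also shows that all limit points of $\xi_{i,n}(0)$, $p_n(0)$ and $w_n(0)$ are bounded by $C|r(0)|$.

**Step 4: proof of (b).** Let $D=0$ and put $e=\bar w/\mu_0-r$. Any slow limit satisfies
$$\dot\chi=\mathcal A_0\chi+\mu_0\mathcal Be,\qquad r=\mathcal C\chi. \tag{22}$$
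Here $\mathcal A_0=\mathcal A+\mu_0\mathcal B\mathcal C$ is Hurwitz, and the transfer function from $e$ to $r$ is $T$.

Suppose (N) fails, with levels tending to $\ell\ne0$. Apply Step 1 along that subsequence. On $(-\infty,-L]$ we get $\bar w=\kappa k\ell$ and $r/\ell\in[\rho,1/\rho]$. Average (22) over $[-L',-L]$ and let $L'\to\infty$ along a subsequence. The limiting mean $r_0$ of $r$ is nonzero and satisfies
$$r_0=T(0)\,(\kappa k\ell/\mu_0-r_0).$$
This is impossible for $T(0)\in\{0,-1\}$. Hence (N) holds.

By (a), $|e|\le\delta|r|$. Since $\delta\|T\|_\infty<1$, the bounded real lemma provides a positive definite quadratic form that decays at a fixed exponential rate along (22). As $\chi$ is bounded on $(-\infty,0]$, it vanishes identically. Then $r(0)=0$, and the end of Step 3 gives $X_n(0)\to0$. ∎

We can now solve Problem 1-1.

**Theorem 1.** Let the plant (3) be unstable, stabilizable and detectable, let (A1) hold, and let $h>0$. Suppose (2) holds, that is,
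$$(R-1)(\gamma-1)<1+e^{-h}. \tag{23}$$
Then there is an LTI controller of the form (4), (18), depending on $h$, for which every solution satisfies (5). In particular, if $(R-1)(\gamma-1)\le1$, such a controller exists for every $h>0$.

*Proof.* At $\mu=\mu^*(1/R)=\theta/(R-1+\theta)$ we have $\delta=(R-1)/(R+\rho)$, and (23) says that $\delta\gamma<1$. By continuity, we can choose $\kappa_2<1$, $\kappa_1=\kappa_2/R$ and $\mu<\mu^*(\kappa_1)$ with $\delta\gamma<1$. Take $K_0$ from Lemma 4 and $\lambda$ from Proposition 1.

For all large $\omega$, the following holds. If $|D|,\beta\le1/\omega$ and $\|X\|\le1$ on an interval of length $\omega$, then $\|X\|\le1/2$ at its right endpoint. Indeed, a sequence of counterexamples with $\omega_n\to\infty$ would contradict Proposition 2(b).

Fix such an $\omega$. Multiplying $X,q,D,\beta$ by a positive number preserves solutions. Hence, for $t\ge\omega$,
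$$\|X(t)\|\le\tfrac12\max\Big\{\sup_{[t-\omega,t]}\|X\|,\ \omega|D|,\ \omega\beta\Big\}.$$
Let $N_j$ be the supremum of $\|X\|$ on $[j\omega,(j+1)\omega]$. It follows that
$$N_j\le\tfrac12\max\{N_{j-1},\,\omega|D|,\,\omega\beta\}\qquad(j\ge1).$$
Since $|q|\le(|y|+\beta)/\rho$, Gronwall's inequality bounds $N_0$ by a constant times $\|X(0)\|+|D|+\beta$. This proves (5). ∎

The constant $C_0$ may be large, because $x$ contains derivatives of $\xi_d$ when $d\ge2$. For $d=1$ it contains none, and we can solve Problem 1-2.

**Theorem 2.** Let the plant (3) be unstable, stabilizable and detectable, with $c'B\ne0$ and no eigenvalue of $A$ on the imaginary axis. Let $b$ be in the range of $B$ with $c'b=1$. For every $h>0$ there are $R_0>1$, $\beta_0>0$ and an LTI controller (4) with the following property. If (A1) holds with $R\le R_0$, and if $D\neq0$ and $\beta\le\beta_0|D|$, then every solution on $[0,\infty)$ satisfies, for all sufficiently large $t$,
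$$\|x(t)\|\le(e^{3h}-1)\,\|b\|\,|D|\qquad\text{and}\qquad y(t)/D>0. \tag{24}$$

*Proof.* By scaling, take $D=1$.

**Choice of parameters.** Since $A$ is invertible, the plant followed by $s/(s+1)$ is stabilizable and detectable. Stabilize this cascade, and perturb its controller slightly to remove any imaginary-axis eigenvalues. This gives a stabilizing $K_0$ for $P$ with $K_0(0)=0$ and no imaginary-axis eigenvalues. It is $\mu$-compatible for $\mu$ near $1$.

Equation (21) can be written as
$$\dot\chi=(\mathcal A+\mathcal{BC})\chi+\mathcal B(\bar w-r),\qquad|\bar w-r|\le(1-\mu)(1+|\mathcal C\chi|).$$
So its bounded solutions on $(-\infty,0]$ tend uniformly to zero as $\mu\to1$.

Since $\cosh3h>k$, every $y\in[\rho^3/k,\rho^{-3}/k]\,r$ satisfies $|y-r|\le(e^{3h}/k-1)|r|$. Because $k>1$, we can fix $\mu<1$ so that every bounded solution of (21) has
$$r(0)>0,\qquad \|\chi(0)\|+(e^{3h}/k-1)\|b\|\,r(0)<(e^{3h}-1)\|b\|. \tag{25}$$
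Choose $\kappa_1<\kappa_2<1$ with $\mu^*(\kappa_1)>\mu$. Put $R_0=\kappa_2/\kappa_1$, and take $\lambda$ from Proposition 1. We claim that any sufficiently large $\omega$ works, with $\beta_0=1/\omega$.

**Proof of the claim.** Otherwise there are $\omega_n\to\infty$, $\beta_n\to0$ and solutions $X_n$ that violate (24) at arbitrarily late times. By the proof of Theorem 1, $\Lambda_n=\limsup_{t\to\infty}\|X_n(t)\|$ is finite for large $n$.

The signal $q_n$ is not eventually constant. If it were, $X_n$ would eventually be a bounded solution of a linear system with constant input and no imaginary-axis eigenvalues. It would then converge to the equilibrium. Since $K(0)=0$, that equilibrium has $x=0$ and $y=1$, so (24) would eventually hold.

Choose $s_n$ such that $\|X_n\|\le\Lambda_n+1$ on $[s_n-1,\infty)$. For every sufficiently late $t_n$, the signal $q_n$ is not constant on $[s_n,t_n-n]$. So the restrictions to $[s_n-1,t_n]$, shifted to end at time $0$, satisfy (N).

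Suppose $\Lambda_n\to\infty$ along a subsequence. Choose $t_n$ with $\|X_n(t_n)\|\ge\Lambda_n-1$, and divide the solutions by $\Lambda_n$. The new offsets $D_n=1/\Lambda_n$ tend to zero, while the norms of the final states tend to $1$. This contradicts Proposition 2(b).

Hence $\Lambda_n$ is bounded. Now choose $t_n$ at which (24) fails, and apply Proposition 2(a). Since $x=\tilde x+b(y-r)$, the inequalities (25) show that (24) holds at $t_n$ for infinitely many $n$. This is a contradiction. ∎

**Remark 2.** The hysteresis of the pixel is what stabilizes the loop. Replace the pixel by a linear sensor $z=\kappa'y$ with fixed $\kappa'>0$. The zeros of $1-\kappa'H$ are the roots of
$$(s^2-2\lambda s+1)(s+\lambda^3)-\kappa's(1+\lambda s).$$
Their sum is $(2+\kappa')\lambda-\lambda^3>0$, so one has positive real part. Near that root, $P(\omega s)K(\omega s)\to H(s)$ uniformly as $\omega\to\infty$. By Rouché's theorem, the linear loop is unstable for large $\omega$. No sector bound that contains this linear sensor can therefore certify (18).

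**Remark 3.** For a single-input plant with $\gamma>1$ and an exact linear sensor of unknown gain, the supremal gain ratio that an LTI controller can tolerate is $\big(\frac{\gamma+1}{\gamma-1}\big)^2$ [12, Ch. 11]. This is less than $\big(\frac{\gamma}{\gamma-1}\big)^4$. Theorem 1 tolerates $R=\frac{\gamma}{\gamma-1}$ at every threshold. Thus an arbitrarily coarse pixel retains more than a quarter, in decibels, of the optimal gain margin of an exact sensor.

## IV. Numerical Example

The numbers below evaluate the formulas above and are not simulation results. For $s_z>1$, let
$$A=\begin{bmatrix}-s_z&1-s_z^2\\1&s_z\end{bmatrix},\qquad B=c=\begin{bmatrix}1\\0\end{bmatrix},\qquad P(s)=\frac{s-s_z}{s^2-1}.$$
Every stabilizing controller has $T_K(1)=-1$ and $T_K(s_z)=0$. The maximum principle, applied to $T_K(s)(s_z+s)/(s_z-s)$, gives $\gamma\ge(s_z+1)/(s_z-1)$. The functions
$$T(s)=-\frac{s_z+1}{s_z-1}\cdot\frac{s_z-s}{s_z+s}\cdot\frac{1+\tau}{1+\tau s}$$
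are achieved by $K=T/(P(1+T))$, and they approach this bound as $\tau\downarrow0$. So $\gamma=(s_z+1)/(s_z-1)$, and (1) becomes $h<\frac12\ln(s_z/R)$.

For $s_z=1.1$ we have $\gamma=21$, and the rounded limits are as follows.

| $M/m$ | Required by the small-gain proof of [1] | Achieved by Theorem 1 |
|---|---|---|
| $1$ | $h<0.048$ | every $h$ |
| $1.05$ | $h<0.023$ | every $h$ |
| $1.06$ | $h<0.019$ | $h<\ln5\approx1.61$ |
| $1.08$ | $h<0.009$ | $h<\ln(5/3)\approx0.51$ |

The state $x_d=(1,-1/s_z)'$ is a stabilizable set-point with $D=1$, and here $\|b\|=1$. For a calibrated pixel, Theorem 2 meets a tolerance $\epsilon$ at every threshold $h<\frac13\ln(1+\epsilon)$, whatever the value of $s_z$. The cap $\frac12\ln s_z$ tends to zero as $s_z\downarrow1$. So the improvement is unbounded even at a fixed tolerance and within second-order plants.

## V. Conclusions and Future Work

The cap that the sector bound places on the event threshold is not intrinsic to LTI control. For a noise-free pixel satisfying (A1), adding $d+3$ linear states to an $H_\infty$ controller replaces (1) by (2). If $(M/m-1)(\gamma-1)\le1$, no cap on $h$ remains.

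Three questions are left open. The first is the exact calibration ratio that LTI controllers can tolerate at a given threshold. The second is whether one fixed controller can serve all thresholds below an arbitrary given value, since ours is tuned to $h$. The third is the bandwidth needed to exceed (1). Our compactness argument gives no explicit $\omega$, and sensor latency, noise and actuator limits will restrict it in practice.

## References

[1] P. Singh, S. Z. Yong, E. Frazzoli, "Set-point regulation of linear continuous-time systems using neuromorphic vision sensors," arXiv:1609.05483, 2016.

[2] P. Singh, S. Z. Yong, J. Gregoire, A. Censi, E. Frazzoli, "Stabilization of linear continuous-time systems using neuromorphic vision sensors," *IEEE Conf. on Decision and Control*, 2016.

[3] P. Singh, S. Z. Yong, E. Frazzoli, "Stabilization of stochastic linear continuous-time systems using noisy neuromorphic vision sensors," *American Control Conf.*, 2017.

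[4] P. Singh, S. Z. Yong, E. Frazzoli, "Regulation of linear systems using event-based detection sensors," *IEEE Trans. Automat. Control*, vol. 64, 2019.

[5] N. Elia, S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Automat. Control*, vol. 46, 2001.

[6] M. Fu, L. Xie, "The sector bound approach to quantized feedback control," *IEEE Trans. Automat. Control*, vol. 50, 2005.

[7] E. Kofman, J. H. Braslavsky, "Level crossing sampling in feedback stabilization under data-rate constraints," *IEEE Conf. on Decision and Control*, 2006.

[8] M. Mordad, K. Behzad, D. Biswas, N. J. Cowan, M. Siami, "Bio-inspired event-based visual servoing for ground robots," arXiv:2603.23672, 2026.

[9] E. Petri, K. J. A. Scheres, E. Steur, W. P. M. H. Heemels, "Emulation-based neuromorphic control for the stabilization of LTI systems," arXiv:2511.11875, 2025.

[10] G. Zames, N. A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Automat. Control*, vol. 21, 1976.

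[11] A. Gelb, W. E. Vander Velde, *Multiple-Input Describing Functions and Nonlinear System Design*, McGraw-Hill, 1968.

[12] J. C. Doyle, B. A. Francis, A. R. Tannenbaum, *Feedback Control Theory*, Macmillan, 1992.

## Appendix: Limits of Sensor Trajectories

**Lemma 5.** Let $(y_n,q_n)$ be $\beta_n$-admissible on intervals that exhaust an interval $I$. Suppose $\beta_n\to0$ and $y_n\to y$ locally uniformly on $I$. Then, along a subsequence, $q_n\to q$ almost everywhere, and $(y,q)$ is $0$-admissible. In the interior of $I$, on the set $\{y\ne0\}$, the event times and levels of $q_n$ converge to those of $q$.

*Proof.* On a compact interval where $y\ne0$, there is $\eta>0$ with $|y_n|\ge\eta>\beta_n$ for large $n$. Between consecutive events in this interval, $y_n$ changes by at least $(1-\rho)\eta$. By equicontinuity, these events are separated by a time independent of $n$.

So, along a subsequence, their number is constant, and their times and all the levels converge. The inequalities $\rho\le y_n/q_n\le1/\rho$ and the jump rule pass to the limit. A diagonal argument covers all of $\{y\ne0\}$.

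Where $y=0$, we have $|q_n|\le(|y_n|+\beta_n)/\rho\to0$, and we set $q=0$. ∎
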